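\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\poa}{\textup{PoA}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\eoe}{\hfill$\triangleleft$}

\begin{document}
\title{The Price of Collusion in Sequential Set Packing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study sequential set packing games in which the players are partitioned into coalitions whose members need not move consecutively. Sequential play alone, or collusion alone, gives a price of anarchy of at most $\alpha+1$ for pure $\alpha$-approximate equilibria. With both together, we show that the price of anarchy of pure $\alpha$-approximate subgame perfect equilibria is exactly $\alpha k+1$ for arbitrarily many coalitions of size at most $k$, and exactly $\alpha m$ for at most $m$ coalitions of arbitrary size. If all players have the same feasible sets, it is at most $2\alpha$ for every partition and every order of play. In that case its worst-case value is $(1+1/\sqrt2)\alpha+O(1)$, and lies between $1.68$ and $2$ for $\alpha=1$.
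\end{abstract}

\section{Introduction}\label{sec:intro}
In a set packing game, $n$ players select disjoint sets of weighted items. Every player has a downward closed family of feasible sets and wants a set of large weight. The quality of an outcome is the total weight selected. De Jong and Uetz~\cite{JU} introduced these games and proved that $\alpha$-approximate Nash equilibria have a price of anarchy (\poa) of $\alpha+1$. They also found two ways to improve on this. One is \emph{collusion}: outcomes that are stable against all groups of up to $k$ players have price of anarchy $\alpha+(n-k)/(n-1)$. The other is \emph{sequential play}: in symmetric games, subgame perfect equilibria have price of anarchy $e^{1/\alpha}/(e^{1/\alpha}-1)$, which is close to $\alpha+1/2$.

We ask what happens when players collude in the sequential game. As in the model of Hayrapetyan et al.~\cite{HTW}, the players are partitioned into coalitions, and each coalition maximizes the total value of its members. Every member still moves at her own turn.

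If all players move at once, or if the members of each coalition move consecutively, then a coalition is just a larger player, and the bound $\alpha+1$ applies. With interleaved turns this reduction fails. A coalition that will move again has something to lose, because the others can react to its early moves. It may therefore leave valuable items untouched, even if nobody else ever takes them.

We obtain three results, each for pure $\alpha$-approximate subgame perfect equilibria and any $\alpha\ge1$.
\begin{enumerate}
\item With arbitrarily many coalitions of size at most $k$, the price of anarchy is exactly $\alpha k+1$. For $\alpha=1$, the lower bound holds even for games with a unique subgame perfect outcome.
\item With at most $m$ coalitions of arbitrary size, it is exactly $\alpha m$. The lower bound holds even if weights are 1, every player takes at most one item, and the coalitions move in round robin order.
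\item In symmetric games, where all players have the same feasible sets, it is at most $2\alpha$, whatever the coalitions and the order. Its worst-case value is $(1+1/\sqrt2)\alpha+O(1)$. For $\alpha=1$ we do not determine the exact value, but show that it lies between $1.68$ and $2$. So the bound $e/(e-1)\approx1.58$ does not survive interleaving.
\end{enumerate}

\section{Motivation \& Related Work}
The motivating case of \cite{JU} is throughput scheduling. Items are jobs, and a set is feasible if it can be processed on time on a player's machines. Their sequential model lets a provider fill all its machines in one move. If machines become free at different moments and are filled at those moments, then the machines are our players and the providers are our coalitions. Our results show that this difference costs only a constant factor for identical machines. For unrelated machines, the loss can grow linearly with the number of providers.

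The sequential price of anarchy is due to Paes Leme et al.~\cite{PST}. Players who act repeatedly are known to cause large losses in sequential auctions. See~\cite{PST2}, and the linear lower bound of Feldman et al.~\cite{FLS} for additive and unit-demand bidders. Those constructions use payments and bidder-specific values, and set packing games have neither.

Our games are also related to picking sequences, where agents take one item per turn. Their subgame perfect equilibria go back to Kohler and Chandrasekaran~\cite{KC}, and need not be Pareto optimal~\cite{BS}. Kalinowski et al.~\cite{KNWX} and Goldberg et al.~\cite{GHT} study their complexity, and the latter also their fairness. Amanatidis et al.~\cite{ABLLR} bound what a single greedy agent with a constrained submodular objective obtains in round robin, relative to that agent's own optimum. We know of no earlier bounds on the total value of equilibria of set packing games with interleaved turns.

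The usual argument for a price of anarchy of 2, as in \cite{JU,Vetta}, keeps the actions of the others fixed while one player deviates. Here the others react. Our two main upper bounds therefore run many deviations side by side and compare them turn by turn. For symmetric games we start from the standard inequality for greedy coverage \cite{NWF,BGNS}. The lower bounds borrow two ideas from repeated games: punishing the most recent deviator~\cite{Abreu}, and using a final stage with several equilibria as a reward~\cite{BK}. Auxiliary players that react to the availability of an item, which we use in Section~\ref{sec:k}, also occur in the reductions of~\cite{GHT}. Our symmetric examples are built on the job set of \cite[Example~4]{JU}.

\section{Preliminaries}
Let $J$ be a finite set of items with nonnegative weights, and write $w(X)$ for the total weight of $X\subseteq J$. Players $1,\dots,n$ move in this order, with perfect information. Player $t$ has a nonempty, downward closed family $\mathcal S_t\subseteq2^J$. An item is \emph{available} if nobody has taken it yet. At turn $t$, player $t$ takes a set $S_t\in\mathcal S_t$ of available items. She \emph{passes} if $S_t=\emptyset$. (Overlapping selections have payoff $-\infty$ in \cite{JU}. We simply exclude them.)

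A \emph{play} is a sequence $S=(S_1,\dots,S_n)$ of such moves. We also write $S$ for the union of its sets. We fix a play $\opt=(\opt_1,\dots,\opt_n)$ of maximum weight.

The players are partitioned into \emph{coalitions}. A coalition $K$ chooses the moves of all its members and receives $\sum_{t\in K}w(S_t)$. All strategies are pure.

\begin{definition}
For $\alpha\ge1$, a strategy profile is an \emph{$\alpha$-approximate subgame perfect equilibrium}, or \emph{$\alpha$-SPE}, if at no node of the game tree can a coalition, by changing its strategy, collect more than $\alpha$ times the weight that the profile gives it from that node on.
\end{definition}

A $1$-SPE is an ordinary subgame perfect equilibrium. It exists by backward induction, and it is an $\alpha$-SPE for every $\alpha\geq 1$. The \emph{sequential \poa} of a class of games is the supremum of $w(\opt)/w(S)$ over its games, including their orders and partitions, and over all outcomes $S$ of $\alpha$-SPE.

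All upper bounds rest on the following consequence of the definition. Let $\sigma$ be an $\alpha$-SPE with outcome $S$. Let $T$ be a play in which coalition $K$ follows $\sigma$ before turn $s$, and all other coalitions follow $\sigma$ throughout. Then
\begin{equation}\label{eq:dev}
\sum_{t\in K,\ t\ge s}w(T_t)\ \le\ \alpha\sum_{t\in K,\ t\ge s}w(S_t)\,.
\end{equation}

For lower bounds we use a converse. A \emph{departure} from a play $S$ at turn $t$ is a move other than $S_t$ after the moves $S_1,\dots,S_{t-1}$.

\begin{lemma}\label{lem:glue}
Let $S$ be a play. Suppose that for every departure, say by coalition $K$ at turn $t$, the ensuing subgame has an $\alpha$-SPE against which $K$ can collect at most $\alpha\sum_{u\in K,\,u\ge t}w(S_u)$ in turns $t,\dots,n$. Then $S$ is the outcome of an $\alpha$-SPE.
\end{lemma}
\begin{proof}
Follow $S$, and after a departure follow the given equilibrium. Only nodes on the path of $S$ need checking. From such a node, a strategy of $K$ collects the same as in $S$ until it departs, and at most $\alpha$ times as much as in $S$ from then on.\qed
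\end{proof}

\section{An Illustrating Example}
Coalitions of size two already break the bound of 2 for exact equilibria.

\begin{example}\label{ex:small}
There are items $a_i,a_i',b_i$ of weight 1 for $i=1,2,3$, and an item $c$ of weight 2. Coalitions $V_1,V_2,V_3$ have two members each. The first members move first, and that of $V_i$ may take $a_i$. Next a single player, the guard, may take either $c$ or a subset of one pair $\{a_i',b_i\}$. Then the second members move, and that of $V_i$ may take $a_i'$ or $b_i$. A last single player may take any subset of $\{b_1,b_2,b_3\}$.\eoe
\end{example}

All items can be allocated, so $w(\opt)=11$. Suppose the guard takes the pair of the first coalition $V_i$ that took $a_i$, and takes $c$ if there is none. This is optimal for her. A coalition that is the first to take its $a_i$ ends with value 1, which it also gets by waiting. Hence there is a subgame perfect outcome in which the first members pass, the guard takes $c$, and $V_i$ takes $b_i$. Its value is 5. The item $a_i$ stays unused, although only $V_i$ can take it and the first member of $V_i$ is idle.

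This equilibrium depends on how the guard breaks ties. The next section removes that dependence.

\section{Coalitions of Bounded Size}\label{sec:k}

\begin{theorem}\label{thm:k}
Let $k\ge1$ and $\alpha\ge1$. For set packing games with arbitrarily many coalitions of size at most $k$, the sequential $\poa=\alpha k+1$. For $\alpha=1$, this also holds for the subclass of games with a unique subgame perfect outcome.
\end{theorem}

\begin{proof}[of the upper bound]
Let $S$ be the outcome of an $\alpha$-SPE, and let $t\in K$. Player $t$ could take $\opt_t\setminus S$, so \eqref{eq:dev} gives $w(\opt_t\setminus S)\le\alpha\sum_{u\in K}w(S_u)$. Summing over all $t$ yields $w(\opt\setminus S)\le\alpha k\,w(S)$. Now add $w(\opt\cap S)\le w(S)$.\qed
\end{proof}

In the lower bound, each guard is watched by a monitor. The monitor makes it strictly optimal for the guard to punish when there is a reason, and only then.

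\begin{example}\label{ex:k}
Let $N\ge3$, $\varepsilon=1/N$ and $A=\alpha(1-\varepsilon)$, so that $A>\varepsilon$. Coalitions $V_1,\dots,V_N$ each have one member in each of $k$ rounds. For each $i$ there are items $a_{i1},\dots,a_{ik}$ of weight $A$ and an item $b_i$ of weight 1. In round $\ell<k$, the member of $V_i$ may take $a_{i\ell}$. In round $k$ she may take $a_{ik}$ or $b_i$. After round $k$, a single player may take any subset of $\{b_1,\dots,b_N\}$.

For $\ell<k$, let $L_{i\ell}=\{a_{i,\ell+1},\dots,a_{ik},b_i\}$. Between rounds $\ell$ and $\ell+1$ there are three further turns. They come with new items $c,d,z,\tau_1,\dots,\tau_N$, separate for each $\ell$, where
\[
w(c)=(k-\ell)A+1-3\varepsilon,\qquad w(d)=w(\tau_i)=2\varepsilon,\qquad w(z)=A+3\varepsilon\,.
\]
The first and third of these turns form a coalition, \emph{guard} $\ell$. The second belongs to a single player, \emph{monitor} $\ell$.
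\begin{enumerate}
\item The guard takes a subset of $G_0=\{c,\tau_1,\dots,\tau_N\}$, or a subset of one of the sets $G_i=L_{i\ell}\cup\{\tau_j:j\ne i\}$, $i=1,\dots,N$.
\item The monitor takes $z$, or a subset of one of the sets $\{a_{i\ell},\tau_i,d\}$.
\item The guard may take $d$.\eoe
\end{enumerate}
\end{example}

\begin{lemma}\label{lem:guard}
Consider a $1$-SPE of a subgame that starts right after round $\ell<k$.
\begin{enumerate}
\item[(a)] If $a_{i\ell}$ is available, guard $\ell$ takes nothing from $L_{i\ell}$. If all $a_{i\ell}$ are available, the guard takes $G_0$ and $d$, and the monitor takes $z$.
\item[(b)] If all sets $L_{i\ell}$ are fully available and some $a_{i\ell}$ is gone, the optimal first moves of the guard are exactly the sets $G_i$ for which $a_{i\ell}$ is gone.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that at the monitor's turn both $a_{i\ell}$ and $\tau_i$ are available for some $i$. Then she takes a set of weight $A+4\varepsilon$, and this set contains $d$. Otherwise her alternatives to $z$ weigh at most $\max\{A+2\varepsilon,4\varepsilon\}<w(z)$. She then takes $z$, and the guard gets $d$.

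Let $\Gamma=w(G_0)$, so that $w(G_i)=\Gamma+\varepsilon$ for $i\ge1$. Starting with $G_0$, the guard earns $\Gamma+2\varepsilon$ in total. Starting with a subset of $G_i$ while $a_{i\ell}$ is available, it leaves $\tau_i$, loses $d$, and earns at most $\Gamma+\varepsilon$. Starting with $G_i$ when $a_{i\ell}$ is gone, it earns $\Gamma+3\varepsilon$. In the first and last case, proper subsets earn strictly less. Both claims follow.\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:k}]
Let $S$ be the following play. Each $V_i$ passes in the rounds $\ell<k$ and then takes $b_i$. Each guard takes $G_0$ and $d$, each monitor takes $z$, and the last player gets nothing. A guard and its monitor together get at most $\alpha k+4$, so $w(S)\le N+k(\alpha k+4)$. Giving all $a_{i\ell}$ to $V_i$ and all $b_i$ to the last player shows that $w(\opt)\ge N(kA+1)$. The ratio of these bounds tends to $\alpha k+1$ as $N\to\infty$.

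We apply Lemma~\ref{lem:glue}, continuing with a $1$-SPE after each departure. By Lemma~\ref{lem:guard}(a), guards and monitors gain nothing by departing. If $V_i$ departs in round $k$, it gets at most $A\le\alpha$. If it takes $a_{i\ell}$ in a round $\ell<k$, then Lemma~\ref{lem:guard}(b) applies however that round ends. We break the guard's ties in favor of $G_i$, and again $V_i$ gets only $A\le\alpha$. So $S$ is the outcome of an $\alpha$-SPE.

Finally let $\alpha=1$, so that $A<1$, and take any $1$-SPE. If $V_i$ passes in all rounds $\ell<k$, then by Lemma~\ref{lem:guard}(a) and induction, $L_{i\ell}$ is fully available at the start of round $\ell+1$. So $V_i$ can secure the value 1. Suppose that in the outcome some $a_{i\ell}$ is taken in a round $\ell<k$, and consider the first such round. All earlier guards took $G_0$. By Lemma~\ref{lem:guard}(b), one of the coalitions that took an item in round $\ell$ ends with $A<1$, a contradiction. Hence all $V_i$ pass until round $k$, where they strictly prefer $b_i$. The outcome is $S$.\qed
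\end{proof}

\section{A Bounded Number of Coalitions}\label{sec:m}
Example~\ref{ex:k} needs many coalitions. We now show that few coalitions cause only a bounded loss, however often they move.

\begin{theorem}\label{thm:m}
Let $m\ge1$ and $\alpha\ge1$. For set packing games with at most $m$ coalitions of arbitrary size, the sequential $\poa=\alpha m$. The lower bound holds even if all weights are 1, all feasible sets have at most one item, and the coalitions move in round robin order.
\end{theorem}

For the upper bound, the idea is that whatever a coalition takes to punish another coalition, it could also take in a deviation of its own.

\begin{proof}[of the upper bound]
Let $\sigma$ be an $\alpha$-SPE with outcome $S$, and let $K_1,\dots,K_m$ be the coalitions. We construct $m$ plays $T^1,\dots,T^m$ simultaneously, turn by turn. In $T^i$, all coalitions except $K_i$ follow $\sigma$. We maintain a set $D$, initially empty, that contains every item taken so far in any of these plays.

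Consider a turn $t\in K_i$. For each $j\ne i$, the move $T^j_t$ is determined by $\sigma$ and the earlier moves of $T^j$. The $m$ sets
\[
\opt_t\setminus D\qquad\text{and}\qquad T^j_t\setminus D\quad(j\ne i)
\]
all belong to $\mathcal S_t$, and all are available in $T^i$. Let $T^i_t$ be a heaviest one, and add all $m$ sets to $D$. This increases $w(D)$ by at most $m\,w(T^i_t)$.

At the end, $\opt\subseteq D$. By \eqref{eq:dev} with $s=1$,
\[
w(\opt)\le w(D)\le m\sum_{i=1}^m\sum_{t\in K_i}w(T^i_t)\le\alpha m\,w(S)\,.
\]\qed
\end{proof}

For $m=1$, the lower bound comes from $L$ players with one private item each, of whom only the last $\lceil L/\alpha\rceil$ take their item, as $L\to\infty$. For $m\ge2$, we let the items circulate among the coalitions.

\begin{example}\label{ex:m}
Index the coalitions by $\mathbb Z_m$, and let $L\ge1$. All weights are 1. There is an item $(\ell,d,v)$ for each \emph{lane} $\ell\in\{1,\dots,L\}$, each $d\in\{0,\dots,m-1\}$ and each $v\in\mathbb Z_m$.

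The main part of the game has \emph{stages} $h=0,\dots,m-1$. Stage $h$ consists of the \emph{rounds} $(h,1),\dots,(h,L)$. In every round, each coalition has one turn, in a fixed order. In round $(h,\ell)$, each item $(\ell,d,v)$ with $d\ge h$ is \emph{offered} to coalition $K_{v+hd}$. A player may take one available item that is offered to her coalition in her round.

The final part has two more rounds, and items $y_i,z_i$ for $i\in\mathbb Z_m$. In the first of these rounds, $K_i$ may take $y_{i+1}$ or $z_i$. In the second, it may take $y_i$.\eoe
\end{example}

This is a throughput scheduling game on unrelated machines. All jobs have deadline 1, and a job has processing time 1 for the players who may take it and 2 for the others.

Two properties of the main part matter.
\begin{enumerate}
\item[(P1)] In each round, an item is offered to at most one coalition.
\item[(P2)] The items offered to $K_j$ in round $(h+1,\ell)$ are offered in round $(h,\ell)$ to pairwise distinct coalitions other than $K_j$.
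\end{enumerate}
For (P2), note that there is one such item for each $d\in\{h+1,\dots,m-1\}$, and that in round $(h,\ell)$ it is offered to $K_{j-d}$.

We define a profile for subgames in which one coalition has been named the \emph{target}. In round $(h,\ell)$, every other coalition obeys the following rule. If it is offered an available item that will be offered to the target in round $(h+1,\ell)$, it takes that item. Otherwise it takes the first available item offered to it, in some fixed order, if there is one. A non-target coalition that breaks the rule replaces the current target.

In the final part, the target no longer changes. Coalition $K_i$ takes $y_{i+1}$ if $K_{i+1}$ is the target, and $z_i$ otherwise. It then takes $y_i$ if possible. So the final part gives one item to the target and two to every other coalition. In the main part, the target plays a best response to these rules at each of its nodes.

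\begin{lemma}\label{lem:target}
This profile is a $1$-SPE. A coalition that becomes the target at one of its turns in the main part can collect at most $L+2$ against it, that turn included.
\end{lemma}
\begin{proof}
Consider a turn of $K_j$ in round $(h,\ell)$. Let $\chi=1$ if $K_j$ is offered an available item now, and $\chi=0$ otherwise. Let $\nu\le L-1$ count the lanes $\ell'\ne\ell$ that have a further round, and in whose next round $K_j$ is offered an item that is available now.

Suppose that $K_j$ becomes the target at this turn. Since the others obey the rule, it remains the target. By (P2), once a complete round $(h',\ell')$ has been played with target $K_j$, nothing is left for $K_j$ in round $(h'+1,\ell')$. So $K_j$ gets at most $\chi$ now, at most one more item in lane $\ell$, at most $\nu$ items in the other lanes, and at most one in the final part. The total is at most $\chi+\nu+2\le L+2$.

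Suppose instead that another coalition is the target and $K_j$ keeps obeying the rule. Then $K_j$ gets $\chi$ now. It also gets an item in each of the $\nu$ lanes, because nobody touches such a lane before its next round, and by (P1) nobody else can take the items offered to $K_j$ during that round. With the final part, its total is at least $\chi+\nu+2$.

So breaking the rule never pays. The target plays optimally by definition, and no coalition can gain in the final part.\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:m}]
Give item $(\ell,d,v)$ to the coalition it is offered to in round $(d,\ell)$, and give $z_i$ and $y_i$ to $K_i$. This allocates all items, so $w(\opt)=m(mL+2)$.

Let $p=\lceil L/\alpha\rceil$. In the play $S$, everybody passes until the last $p$ rounds of stage $m-1$. In those rounds, every player takes the one item offered to her. In the final part, $K_i$ takes $z_i$ and $y_i$. So $w(S)=m(p+2)$.

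If a coalition departs before the last $p$ rounds of the main part, we make it the target. By Lemma~\ref{lem:target}, it gets at most $L+2\le\alpha(p+2)$. A later departure cannot help, since $S$ already gives the coalition an item at each remaining turn. By Lemma~\ref{lem:glue}, $S$ is the outcome of an $\alpha$-SPE, and
\begin{equation}\label{eq:ratio}
\frac{w(\opt)}{w(S)}=\frac{mL+2}{\lceil L/\alpha\rceil+2}\ \to\ \alpha m\qquad\text{as }L\to\infty\,.
\end{equation}\qed
\end{proof}

For $\alpha=1$, we also get the order of growth when both parameters are bounded.

\begin{corollary}
For $\alpha=1$ and at most $m$ coalitions of size at most $k$, the sequential \poa\ lies between $\min\{k,m\}/3$ and $\min\{k+1,m\}$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:k} and~\ref{thm:m} give the upper bound. The lower bound is trivial if $k\le3$ or $m=1$. Otherwise use Example~\ref{ex:m} with $L=1$ and $m'=\min\{m,k-2\}$ coalitions. They have size $m'+2\le k$, and the ratio in \eqref{eq:ratio} is $(m'+2)/3$.\qed
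\end{proof}

\section{Symmetric Set Packing Games}\label{sec:sym}
A game is \emph{symmetric} if $\mathcal S_1=\dots=\mathcal S_n$. The coalitions may differ in size and in the positions of their members. The symmetric games of \cite{JU} correspond to coalitions of consecutive players.

\begin{theorem}\label{thm:sym}
For symmetric set packing games with arbitrary coalitions and any $\alpha\ge1$,
\[
\frac{\alpha}{2-\sqrt{2-\alpha^{-2}}}\ \le\ \text{sequential }\poa\ \le\ \min\Bigl\{2\alpha,\ \Bigl(1+\frac1{\sqrt2}\Bigr)\alpha+1\Bigr\}\,.
\]
For $\alpha=1$, the sequential \poa\ is larger than $1.68$. Both lower bounds hold for throughput scheduling with unit jobs on identical machines.
\end{theorem}

Since $1/(2-\sqrt2)=1+1/\sqrt2$, the left-hand side is $(1+1/\sqrt2)\alpha-O(1/\alpha)$. So the two sides differ by at most an additive constant.

\subsection{Lower Bounds}
We start from the jobs of \cite[Example~4]{JU}. Each player has one machine. For each deadline $d=1,\dots,n$ there are $n$ jobs of unit length and unit weight, which we call \emph{regular}. Each player can take one job of every deadline, and never more than $n$ jobs, so $w(\opt)=n^2$.

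A group of $M$ players can jointly take a set of unit jobs if and only if, for every $d$, the set has at most $Md$ jobs with deadline at most $d$. These sets form a transversal matroid. In particular, any such set of available jobs extends to one of maximum size.

\begin{lemma}\label{lem:cover}
For $1\le R\le n$, the regular jobs with deadline larger than $n-R$ can be partitioned into $R$ feasible sets.
\end{lemma}
\begin{proof}
For $n-R<d\le n$, the number of these jobs with deadline at most $d$ is $n(d-n+R)=Rd-(n-R)(n-d)\le Rd$.\qed
\end{proof}

So $R$ players can remove all these jobs while taking sets of maximum size. This is the threat in both examples below. In each of them, a coalition consists of some \emph{early} players and one \emph{block} of consecutive late players.

\begin{example}\label{ex:sym1}
Let $q$ be a large integer, and put $\delta=1/q$, $Q=\lceil0.902q\rceil$, $n=q^Q$ and $M=\delta n$. The last $QM$ players form blocks of size $M$, which belong to $K_0,\dots,K_{Q-1}$ in this order. The first $n-QM$ players are distributed so that $K_j$ receives at most
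\[
c_j=M\bigl((1-\delta)^j-1+j\delta\bigr)
\]
of them. The jobs are the regular ones.\eoe
\end{example}

The $c_j$ are nonnegative integers, and
\[
\sum_{j=0}^{Q-1}c_j=n-QM+n\Bigl(\frac{\delta^2Q(Q-1)}2-(1-\delta)^Q\Bigr)\,.
\]
The last bracket tends to $0.902^2/2-e^{-0.902}>0$. So the distribution is possible for large $q$.

\begin{lemma}\label{lem:sym1}
For $\alpha=1$, the sequential \poa\ of symmetric games is larger than $1.68$.
\end{lemma}
\begin{proof}
Let $D_j=n(1-\delta)^j$, an integer for $j\le Q$. In the play $S$, the early players pass, and the block of $K_j$ takes the $MD_j$ jobs with deadlines in $(D_{j+1},D_j]$. This is feasible, because $n(d-D_{j+1})\le Md$ for $d\le D_j$. Every member of the block takes $D_j$ jobs, and no job with a later deadline is available. So a departure within a block does not pay.

Suppose that $K_j$ departs at an early turn. Then $j\ge1$, as $c_0=0$. Apply Lemma~\ref{lem:cover} with $R=jM$, and assign $M$ of the resulting sets to each of $K_0,\dots,K_{j-1}$. Once the early turns are over, every coalition has only its block left. From then on, a profile is subgame perfect if at every node the moving coalition maximizes the number of jobs taken in the rest of its block. By the matroid property, we may let each of $K_0,\dots,K_{j-1}$ do this by taking a set that contains all remaining jobs of its assigned sets. Complete the profile on the remaining early turns by backward induction.

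Against this $1$-SPE, the block of $K_j$ finds only deadlines up to $n-jM$. So $K_j$ collects at most $c_jn+M(n-jM)=MD_j$. By Lemma~\ref{lem:glue}, $S$ is a subgame perfect outcome. As $q\to\infty$,
\[
\frac{w(\opt)}{w(S)}=\frac1{1-(1-\delta)^Q}\ \to\ \frac1{1-e^{-0.902}}>1.68\,.
\]\qed
\end{proof}

For $\alpha>1$, we can let the early players take part in the punishment as well.

\begin{example}\label{ex:sym2}
Let $\alpha>1$ and $\theta=1-1/\alpha$, and fix $b$ with $0<b<\sqrt{2-\alpha^{-2}}-1$. For a large integer $q$, let $n=q^2$ and $f=\lceil n/\alpha\rceil$. Besides the regular jobs, there are $n^2$ \emph{extra} unit jobs with deadline $f$. The optimum is still $n^2$. The first $E=q\lfloor bq\rfloor$ players are early. For $j=\lfloor bq\rfloor,\dots,q-1$, coalition $K_j$ has the block $jq+1,\dots,jq+q$. The early players are distributed as in the next lemma.\eoe
\end{example}

\begin{lemma}\label{lem:tickets}
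For large $q$, the early players can be distributed so that the following holds. If $s\in K_j$ is early, and $K_j$ has $\kappa$ early players at turns $s$ and later, then $\kappa\le\theta q$ and $s\le jq-\kappa(q+1)$.
\end{lemma}
\begin{proof}
Give $K_j$ a ticket $(j,\kappa)$ for each integer $\kappa$ with $1\le\kappa\le\theta q$. Call this ticket valid for turn $s$ if $s\le jq-\kappa(q+1)$. Uniformly in $s\le E$, the number of tickets valid for $s$ is
\begin{align*}
\sum_j\Bigl\lfloor\min\Bigl\{\theta q,\frac{jq-s}{q+1}\Bigr\}\Bigr\rfloor
&=n\int_b^1\min\Bigl\{\theta,x-\frac sn\Bigr\}\,dx+O(q)\\
&\ge n\,\frac{1-b^2-\alpha^{-2}}2-s-O(q)\,.
\end{align*}
The inequality uses $\min\{\theta,x-s/n\}\ge x-\max\{x-\theta,0\}-s/n$. By the choice of $b$, we have $(1-b^2-\alpha^{-2})/2>b$. So for large $q$, at least $E-s+1$ tickets are valid for $s$.

We can therefore give the players $E,E-1,\dots,1$, in this order, distinct valid tickets. Each joins the coalition of her ticket. Among $\kappa$ players of $K_j$ at early turns $s$ and later, one holds a ticket $(j,\kappa')$ with $\kappa'\ge\kappa$. Both inequalities follow.\qed
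\end{proof}

\begin{lemma}\label{lem:sym2}
The sequential \poa\ of symmetric games is at least $\alpha/(2-\sqrt{2-\alpha^{-2}})$.
\end{lemma}
\begin{proof}
For $\alpha=1$ this is trivial, so consider Example~\ref{ex:sym2}. At every node, the moving player can take $f$ extra jobs, and she cannot take more than $n\le\alpha f$ jobs. Hence, in any subgame, a profile in which every move has at least $f$ jobs is an $\alpha$-SPE.

In the play $S$, the early players pass and every late player takes $f$ extra jobs. A departure within a block gains at most a factor $\alpha$.

Suppose that $K_j$ departs at an early turn $s$, and let $\kappa$ be as in Lemma~\ref{lem:tickets}. Among the turns $s+1,\dots,jq$, at least $R=\kappa q$ belong to other coalitions. Assign the sets of Lemma~\ref{lem:cover} to $R$ of these turns. After the departure, let every player take a feasible set of maximum size, containing what is left of her assigned set if she has one. This is an $\alpha$-SPE. Against it, the block of $K_j$ finds only deadlines up to $\max\{f,n-\kappa q\}$. So $K_j$ collects at most
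\[
\kappa n+q\max\{f,n-\kappa q\}=\max\{\kappa n+qf,\ qn\}\le\alpha qf\,,
\]
where we used $n=q^2$ and $\kappa n\le\theta q\cdot\alpha f=(\alpha-1)qf$.

Since $K_j$ gets $qf$ in $S$, Lemma~\ref{lem:glue} applies. The ratio $n^2/((n-E)f)$ tends to $\alpha/(1-b)$ as $q\to\infty$. Now let $b$ tend to $\sqrt{2-\alpha^{-2}}-1$.\qed
\end{proof}

\subsection{Upper Bounds}
If a coalition starts to play greedily too early, the others may exhaust the items before most of its turns. If it starts too late, it wastes turns. We therefore average over all starting times. The averaging weights depend on how the others react, and are chosen so that every turn of the coalition is covered.

\begin{lemma}\label{lem:symub}
In a symmetric game with $n$ players and arbitrary coalitions, the outcome $S$ of any $\alpha$-SPE satisfies
\[
w(\opt)\le\alpha\Bigl(2-\frac1n\Bigr)w(S)\qquad\text{and}\qquad w(\opt)\le\Bigl(\Bigl(1+\frac1{\sqrt2}\Bigr)\alpha+1\Bigr)w(S)\,.
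\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the equilibrium. We may assume $w(S)<w(\opt)$. The numbers
\[
r_t=w(\opt)-\sum_{u<t}w(S_u)\,,\qquad t=1,\dots,n\,,
\]
are then positive and nonincreasing.

Fix a coalition $K$. For each $s=1,\dots,n$, define \emph{play $s$} as follows. The members of $K$ follow $\sigma$ before turn $s$, and take a heaviest available feasible set from turn $s$ on. All other players follow $\sigma$. For every turn $t\ge s$, whether or not it belongs to $K$, let $g_s(t)$ be the largest weight of an available feasible set at turn $t$ of play $s$. By \eqref{eq:dev},
\begin{equation}\label{eq:greedy}
\sum_{t\in K,\ t\ge s}g_s(t)\le\alpha\sum_{t\in K,\ t\ge s}w(S_t)\,.
\end{equation}

By symmetry, $g_s(t)$ is nonincreasing in $t$. Also by symmetry, the available part of each of the $n$ sets $\opt_1,\dots,\opt_n$ weighs at most $g_s(t)$ at turn $t$. The weight taken before that turn is at most $\sum_{u<s}w(S_u)+\sum_{u=s}^{t-1}g_s(u)$. Writing $\gamma_s(t)=g_s(t)/r_s$, we obtain
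\begin{equation}\label{eq:stock}
1\le n\gamma_s(t)+\sum_{u=s}^{t-1}\gamma_s(u)\qquad\text{for all }s\le t\,.
\end{equation}
In particular $\gamma_t(t)>0$. So we can define $\lambda_1,\dots,\lambda_n$ recursively by
\begin{equation}\label{eq:lambda}
\sum_{s\le t}\lambda_s\gamma_s(t)=1\qquad\text{for }t=1,\dots,n\,.
\end{equation}
These numbers are nonnegative. This is clear for $\lambda_1$, and for $t\ge2$ it follows from $\sum_{s<t}\lambda_s\gamma_s(t)\le\sum_{s<t}\lambda_s\gamma_s(t-1)=1$.

Multiply \eqref{eq:stock} by $\lambda_s$ and sum over $s\le t$. With \eqref{eq:lambda}, this gives
\[
\Lambda_t:=\sum_{s\le t}\lambda_s\le n+t-1\,.
\]
Since $r_s\ge r_t$ for $s\le t$, equation \eqref{eq:lambda} also gives $\sum_{s\le t}\lambda_sg_s(t)\ge r_t$. Now multiply \eqref{eq:greedy} by $\lambda_s$ and sum over all $s$:
\[
\sum_{t\in K}r_t\ \le\ \sum_{t\in K}\sum_{s\le t}\lambda_sg_s(t)\ \le\ \alpha\sum_{t\in K}\Lambda_tw(S_t)\ \le\ \alpha\sum_{t\in K}(n+t-1)w(S_t)\,.
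\]
The outer terms do not involve the $\lambda_s$, so we can add these inequalities over all coalitions. As $\sum_tr_t=n\,w(\opt)-\sum_t(n-t)w(S_t)$, we get
\[
n\,w(\opt)\le\sum_{t=1}^n\bigl(\alpha(n+t-1)+n-t\bigr)w(S_t)\le\alpha(2n-1)w(S)\,.
\]
This is the first bound.

For the second bound, fix $K$ again and cap the total of the weights at $\sqrt2\,n$. That is, define $\lambda'_s\in[0,\lambda_s]$ by $\sum_{s\le t}\lambda'_s=\min\{\Lambda_t,\sqrt2\,n\}$ for all $t$. Let $\psi_t=\sum_{s\le t}\lambda'_s\gamma_s(t)$, so that $\psi_t\le1$. If $\Lambda_t\le\sqrt2\,n$, then $\psi_t=1$. Otherwise, summing \eqref{eq:stock} with the weights $\lambda'_s$ gives $\sqrt2\,n\le n\psi_t+t-1$. In both cases,
\[
\psi_t\ge\varphi_t:=\min\Bigl\{1,\ \sqrt2-\frac{t-1}n\Bigr\}\,.
\]
Summing \eqref{eq:greedy} with the weights $\lambda'_s$ now yields $\sum_{t\in K}\varphi_tr_t\le\alpha\sqrt2\,n\sum_{t\in K}w(S_t)$. We add this over all coalitions, and use $r_t\ge w(\opt)-w(S)$ together with
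\[
\sum_{t=1}^n\varphi_t\ge n\int_0^1\min\{1,\sqrt2-x\}\,dx=(2\sqrt2-2)\,n\,.
\]
The result is
\[
w(\opt)-w(S)\le\frac{\sqrt2}{2\sqrt2-2}\,\alpha\,w(S)=\Bigl(1+\frac1{\sqrt2}\Bigr)\alpha\,w(S)\,.
\]\qed
\end{proof}

Lemmas~\ref{lem:sym1}, \ref{lem:sym2} and~\ref{lem:symub} prove Theorem~\ref{thm:sym}. For exact equilibria, the upper bound reads as follows.

\begin{corollary}
In a symmetric set packing game, every subgame perfect outcome has at least half the optimal value, for every partition into coalitions and every order of play.
\end{corollary}

\section{Conclusions}
The good behavior of general sequential set packing games depends on each decision maker acting in a single stretch. With interleaved turns, credible threats make the worst-case loss of exact equilibria linear in the smaller of the size and the number of the coalitions. In symmetric games, a deviating coalition can take the same sets that would be used to punish it, and the loss stays bounded.

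Two exact values remain open. One is the sequential price of anarchy of symmetric games for $\alpha=1$, which we have placed between $1.68$ and $2$. The other is its value in general games when both $k$ and $m$ are bounded. It would also be interesting to know whether the lower bound $m$ holds for games with a unique subgame perfect outcome, as the lower bound $k+1$ does.

\end{document}
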